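# Polarization under Confirmation Bias and Balanced Sequential Messages: A Curie–Weiss Law for Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the confirmation-bias model of Alvim, Amorim, Knight, Quintero and Valencia with two *unrelenting influencers*. They hold the beliefs 0 and 1, and both have influence $a\in(0,1)$ on each of $n$ followers, whose initial beliefs lie in $(0,1)$. Under the original synchronous update the two influencers cancel exactly. We ask what they do when messages arrive one at a time, along uniformly random edges. We show that if influence among the followers is strongly connected or reciprocal, then almost surely every belief converges to 0 or to 1.

Our main result gives the sizes of the two resulting camps when the followers form a clique with influence $b$. Put $C=(1+a)\ln(1+a)+(1-a)\ln(1-a)$. Suppose that, as $n\to\infty$, $nb\ln n/C\to\tau$ and the initial mean belief tends to $1/2$. Then the absolute difference between the shares of the camps converges in probability to the largest solution of the Curie–Weiss equation $m=\tanh(\tau m)$. In particular, for $\tau\le1$ a clique that starts in full agreement at $1/2$ splits permanently into two asymptotically equal, opposite camps. We also determine the outcome, and its Esteban–Ray polarization, for every other limiting initial mean.

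## 1. Introduction

A common remedy proposed for polarization in social networks is balance: users should hear both sides, equally often and with equal authority. Another is connectivity: users should talk to everyone, and not only to those who agree with them. Formal models of belief update let us test whether these remedies work for agents with cognitive biases.

Alvim et al. [AAK+23] extend the DeGroot model [DeG74] with *confirmation bias*. An agent with belief $x\in[0,1]$ discounts an opinion $y$ by the factor $1-|x-y|$. One of their case studies combines both remedies. It has a clique of followers and two equally strong *unrelenting influencers*, such as two partisan media companies. In their simulations the followers settle on a moderate consensus.

This scenario has a special feature. An influencer at 1 pulls a follower at $x$ in proportion to $(1-x)x$, and an influencer at 0 pulls in proportion to $-x(1-x)$. So the two cancel at *every* belief value. However, they cancel only if they are heard at the same instant. This suggests the question of this paper: *what does perfectly balanced coverage do to a biased society that hears one message at a time?*

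#### Our approach

We keep the influence graphs, the bias and the polarization measure of [AAK+23], and deliver one random message per time unit. On average the influencers still cancel, but they leave fluctuations that push beliefs toward the extremes. Conversation among followers opposes this by restoring doubt. We compare the two effects using supermartingales, and on the clique our upper and lower estimates meet.

#### Main Contributions

Assume that the influencers are at 0 and 1, that both have influence $a\in(0,1)$ on every follower, and that no follower starts at 0 or 1. We show that:

1. If influence among the followers is strongly connected or reciprocal, then almost surely every follower becomes radical (Theorem 4.1).
2. For reciprocal influence, sufficiently weak conversation leaves two camps whose sizes reflect the initial mean belief. Sufficiently strong conversation across every cut leads to unanimity at one extreme (Theorem 5.1).
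3. On cliques with uniform influence, as $n\to\infty$, the final polarization converges in probability to an explicit value, governed by the equation $m=\tanh(\tau m)$ (Theorem 5.2). From a neutral start there is a phase transition when the total influence that a follower receives from peers is asymptotic to $C/\ln n$.

The third result is the main one. The update rule is piecewise quadratic and contains no logistic response. The hyperbolic tangent arises from the long-run dynamics.

#### Organization

Section 2 presents the model and Section 3 a running example. The first contribution appears in Section 4 and the other two in Section 5. Section 6 discusses related work and Section 7 concludes. The proofs are in Appendix A.

## 2. The Model

### 2.1 Static Elements of the Model

There are $n$ *followers* $1,\dots,n$ and two *influencers*, whose beliefs are fixed at 0 and 1. A *belief configuration* $x\in[0,1]^n$ lists the followers' beliefs. It is *radical* if $x\in\{0,1\}^n$ and *interior* if $x\in(0,1)^n$.

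**Definition 2.1** (Doubt and Margin). The *doubt* of a belief $y$ is $h(y)=y(1-y)$. For a configuration $x$ we write $h_i=h(x_i)$ and
$$H=\sum_i h_i,\qquad Q=\sum_i h_i^2,\qquad m=\frac1n\sum_i(2x_i-1).$$
We call $m$ the *margin*. In a radical configuration it is the share of followers at 1 minus the share at 0.

As in [AAK+23], divide $[0,1]$ into $k\ge2$ intervals of positive length, called bins, with midpoints $y_0<\dots<y_{k-1}$. Let $\pi_u$ be the fraction of all $n+2$ agents in bin $u$. For constants $K>0$ and $\alpha\in(0,2)$, the *Esteban–Ray polarization* [ER94] is
$$\rho(x)=K\sum_{u,v}\pi_u^{1+\alpha}\pi_v\,|y_u-y_v|.$$
A radical configuration with margin $m$ therefore has polarization $R\big(\tfrac{n}{n+2}m\big)$, where
$$R(m)=K(y_{k-1}-y_0)\,\frac{1-m^2}{4}\left[\Big(\frac{1+m}2\Big)^\alpha+\Big(\frac{1-m}2\Big)^\alpha\right].$$

### 2.2 Dynamic Elements of the Model

Each influencer has the same influence $a\in(0,1)$ on every follower, and is influenced by nobody. Follower $j$ has influence $\mathcal I_{j,i}\in[0,1]$ on follower $i\ne j$. We call $\mathcal I$ the *peer graph*. It is *reciprocal* if $\mathcal I_{i,j}=\mathcal I_{j,i}$ for all $i\neq j$. It is the *$b$-clique* if all these values equal $b\in(0,1]$.

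An *edge* is an ordered pair of distinct agents, influencers included, with positive influence. Put $f(d)=d(1-|d|)$.

**Definition 2.2** (Sequential Confirmation-Bias Update). A *message* along an edge of influence $w$, from an agent with belief $y$ to follower $i$, replaces $x_i$ by
$$x_i+w\,f(y-x_i)$$
and changes nothing else. At each time step an edge is drawn uniformly and independently, and a message is sent along it. We write $B^t$ for the configuration at time $t$, and $m^t=m(B^t)$.

We always assume that $B^0$ is a given interior configuration. Then every $B^t$ is interior. A message from an influencer moves $x_i$ to
$$x_i+a\,h(x_i)\qquad\text{or}\qquad x_i-a\,h(x_i).\tag{1}$$

**Remark 2.3** (Synchronous Update). In [AAK+23], every agent simultaneously adds the average of the terms $wf(y-x_i)$ over its neighbors, itself included. The expected change of $x_i$ in Definition 2.2 is a constant positive multiple of that average.

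## 3. Running Example

**Example 3.1** (Two Media Companies). The unrelenting-influencers simulation of [AAK+23], with uniform initial beliefs, has $a=0.6$ and $n=998$ followers in a $0.1$-clique. The initial mean belief is $1/2$.

Consider first the synchronous update. The two terms in (1) cancel, so the followers evolve as an isolated clique. The Consensus Value theorem of [AAK+23] says that, on a regular, reciprocal, weakly connected graph, non-radical initial beliefs converge to their average. So all followers converge to $1/2$.

Now let the same messages arrive one at a time. By Theorems 4.1 and 5.1, either all followers converge to 0 or all converge to 1, each with probability $1/2$. Consensus survives, but it is never moderate.

Finally, let the population grow and conversation weaken, with $b=\tau C/(n\ln n)$. Here $C=1.6\ln1.6+0.4\ln0.4\approx0.385$. Theorem 5.2 gives the following limits for the share of the smaller camp.

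| $\tau$ | $\le 1$ | $1.1$ | $1.5$ | $2$ |
|---|---|---|---|---|
| smaller camp | 50% | ≈ 24.9% | ≈ 7.1% | ≈ 2.1% |

These limits hold even if every follower starts with the same belief $1/2$. ◁

## 4. Belief and Polarization Convergence

For an isolated follower, (1) defines a bounded martingale that can only come to rest at 0 or 1. The next result shows that conversation does not prevent this outcome. It applies even to non-reciprocal graphs, where the margin need not be a martingale.

**Theorem 4.1** (Radicalization). *Suppose that the peer graph is strongly connected or reciprocal. Then $B^t$ converges almost surely to a radical configuration $B^\infty$. If the peer graph is reciprocal, then $m^t$ is a martingale, and $m^\infty=m(B^\infty)$ satisfies $\mathbb E\,m^\infty=m^0$.*

Under these hypotheses the followers end up in two *camps*, one of which may be empty. Every belief eventually stays in the first or the last bin. Hence polarization is eventually constant, with value
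$$\rho^\infty=R\big(\tfrac n{n+2}\,m^\infty\big).\tag{2}$$
It remains to find $m^\infty$.

## 5. Conditions for Polarization

### 5.1 Reciprocal Influence

**Theorem 5.1** (Weak and Strong Conversation). *Suppose that the peer graph is reciprocal.*

1. *Let $\gamma\in[1/2,1)$, and suppose that*
$$\eta:=a^2\gamma(1-\gamma)-\max_i\sum_{j\ne i}\big(\mathcal I_{i,j}+\mathcal I_{i,j}^{\gamma}\big)>0.$$
*Then $\mathbb E\,(m^\infty-m^0)^2\le 24/(\eta n)$.*
2. *Suppose that every set $S$ of followers with $1\le|S|\le n/2$ satisfies*
$$\sum_{i\in S,\ j\notin S}\ln(1+\mathcal I_{j,i})>|S|\ln\frac1{1-a^2}.$$
*Then $|m^\infty|=1$ almost surely.*

Part (1) covers every reciprocal peer graph of bounded degree with small enough influence values, however well connected it is. From a neutral start, a large society of this kind splits almost evenly with high probability. Part (2) covers Example 3.1, since $1.1^5\cdot0.64>1$.

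### 5.2 Cliques: The Curie–Weiss Law

On cliques we can determine the outcome exactly in the limit. Define
$$C(s)=(1+s)\ln(1+s)+(1-s)\ln(1-s),\qquad C=C(a).$$
For $\tau\in[0,\infty)$ let $m_\tau$ be the largest solution of $m=\tanh(\tau m)$, and put $m_\infty=1$. Thus $m_\tau=0$ exactly when $\tau\le1$.

**Theorem 5.2** (Curie–Weiss Law). *Fix $a\in(0,1)$. For each $n$, let the peer graph be the $b_n$-clique and let $B^0$ be interior. Suppose that, as $n\to\infty$,*
$$\tau_n:=\frac{n\,b_n\ln n}{C}\longrightarrow\tau\in[0,\infty]\qquad\text{and}\qquad m^0\longrightarrow\mu_0\in[-1,1].$$

1. *If $|\mu_0|\ge m_\tau$, then $m^\infty\to\mu_0$ in probability.*
2. *If $|\mu_0|<m_\tau$, then $m^\infty$ converges in distribution to a variable that takes the values $\pm m_\tau$ with probabilities $\frac12(1\pm\mu_0/m_\tau)$.*

*In both cases, $\rho^\infty\to R(\max\{|\mu_0|,m_\tau\})$ in probability.*

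So the winning side may be random, but the final polarization is asymptotically deterministic. It depends on the initial beliefs only through their mean.

The theorem follows from two lemmas, which share its hypotheses on $a$ and $b_n$. For $|\mu|<1$ let
$$\theta(\mu)=\frac{\operatorname{artanh}\mu}{\mu},\qquad\theta(0)=1.$$
This function is even and strictly increasing in $|\mu|$. We have $\theta(\mu)>\tau$ when $|\mu|>m_\tau$, and $\theta(\mu)<\tau$ when $|\mu|<m_\tau$.

**Lemma 5.3** (Frozen Margins). *Let $|\mu|<1$ and $\theta(\mu)>\tau$. There is $r>0$ such that, for all large $n$, every interior $B^0$ and every $\epsilon\in(0,r]$,*
$$\Pr\Big[\sup_t|m^t-\mu|>\epsilon\Big]\le\frac1{\epsilon^2}\left((m^0-\mu)^2+\frac{600\sqrt{\ln n}}{a^2n}\right).$$

**Lemma 5.4** (Forbidden Margins). *Let $|\mu|<1$ and $\theta(\mu)<\tau$. There is $r>0$ such that, for all large $n$ and every interior $B^0$, we have $\Pr[\,|m^\infty-\mu|<r\,]=0$.*

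In other words, the margin cannot come to rest well inside $(-m_\tau,m_\tau)$, and it freezes soon after it leaves that interval.

Here is the intuition for the threshold. Consider a potential $\sum_i\psi(x_i)$, where the slope $g$ of $\psi$ falls from $1$ to $-1$ as a function of the log-odds $z$. Per unit of doubt, the influencers lower the potential at a rate of about $C\,|dg/dz|$. Conversation raises it at a rate of about $nb(1+mg)$. The two rates balance if the fall is spread over a range of log-odds of length
$$\frac C{nb}\int_{-1}^1\frac{dg}{1+mg}=\frac{2C}{nb}\,\theta(m).$$
The range available is $\ln n$ for each camp, since a single follower's doubt matters between the average $H/n$ and the total $H$. Equating the two lengths gives $\theta(m)=\tau$, that is, $m=\tanh(\tau m)$.

## 6. Related Work

### 6.1 Comparison to DeGroot-like models

Sequential communication is proposed as future work in [AAK+23]. Aranda et al. [ABDV24] study DeGroot-based updates along one edge at a time, and give fairness conditions for consensus on strongly connected graphs. Alvim et al. [AGKV24] show, for synchronous updates and a broad class of continuous biases, that consensus occurs exactly when all source components converge to the same value. These results do not describe the outcome when the sources disagree.

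Acemoğlu et al. [ACFO13] treat disagreeing stubborn agents in linear random gossip. There, beliefs converge in distribution but fluctuate forever. Theorem 4.1 shows that, in our setting, confirmation bias replaces these fluctuations with almost sure convergence to the extremes.

### 6.2 Other related work

#### Channel polarization

At $a=1$ the maps (1) become $2x-x^2$ and $x^2$. This is Arıkan's polarization recursion for the binary erasure channel [Arı09]. The martingale argument for an isolated follower is his. The potential $h^\gamma$ behind Theorem 5.1(1) comes from the analysis of polar codes [HAU14].

#### Polarization by random influence

Hązła et al. [HJMR19] prove by a martingale argument that random interventions polarize a geometric opinion model without peer effects. Extensions, including interactions between agents, appear in [GKT21, ABH+24]. Dandekar et al. [DGL13] obtain polarization from biased assimilation on homophilous networks. Bhat and Redner [BR19] study the voter model with two opposing news sources.

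Equations of Curie–Weiss type are familiar from mean-field opinion models; see [MJ26] for a recent instance. To our knowledge, no such law has been derived for the final state of a confirmation-bias averaging process.

#### Random growth

Near unanimity, our followers' doubts resemble the wealths in the Bouchaud–Mézard model [BM00]. For that linear model, Bernard, Bouchaud and Le Doussal [BBL25] note a localization crossover when the exchange rate is half the noise variance divided by $\ln n$. For small $a$ this agrees with the scale $\tau=1$. Fractional and logarithmic potentials are standard tools for such multiplicative processes. Our contribution is the rigorous analysis of the nonlinear system with two camps, including the law of their sizes.

## 7. Conclusions and Future Work

Two balanced influencers at 0 and 1 have no effect on biased followers who hear them simultaneously. When heard one message at a time, they radicalize every follower of a strongly connected or reciprocal peer graph. On large cliques, the amount of polarization that remains is determined by the initial mean and the Curie–Weiss equation.

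### 7.1 Moderate influencers

Our theorems need the influencers to be exactly at 0 and 1. If they are at $\xi$ and $1-\xi$, an approximate form of radicalization persists under the hypotheses of Theorem 5.1(1):
$$\limsup_{t\to\infty}\ \mathbb E\,\frac1n\sum_i h(B_i^t)^\gamma\le\frac{2\xi^\gamma}{\eta}$$
(see Appendix A.3). We do not know the sizes of the camps in this case.

### 7.2 Other graphs and finite populations

We have not found the exact threshold for graphs other than cliques. Moreover, our estimates for cliques lose powers of $\ln n$, so they do not give useful error bounds at moderate population sizes.

## Appendix A. Proofs

### A.1 Preliminaries

For a function $V$ on interior configurations, define its *drift*
$$\mathcal DV(x)=\sum_{\text{edges}}\big(V(x')-V(x)\big),$$
where $x'$ is the result of a message along the edge. With $N$ edges, the expected one-step change of $V$ is $\mathcal DV/N$. Each $B^t$ takes finitely many values, so all expectations below are finite. We write $f_{ij}=f(x_j-x_i)=-f_{ji}$.

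**Lemma A.1** (Pull of a Peer). *For $x,y\in[0,1]$, define $\omega$ by*
$$f(y-x)=(2y-1)h(x)+\omega(x,y).$$
*Then $\omega(1-x,1-y)=-\omega(x,y)$, $\ |\omega(x,y)|\le h(y)$, and $\omega(x,y)\ge(1-4x)h(y)$. In particular, $|f_{ij}|\le h_i+h_j$.*

*Proof.* The symmetry holds because $f$ is odd. Expanding gives
$$\omega(x,y)=\begin{cases}h(y)-2x^2(1-y)&\text{if }y\ge x,\\ -h(y)+2(1-x)^2y&\text{if }y\le x.\end{cases}$$
In the first case, $x^2\le xy$ gives $(1-2x)h(y)\le\omega\le h(y)$. In the second, $(1-x)^2\le1-y$ gives $\omega\le h(y)$, and $(1-x)^2y\ge(1-2x)h(y)$ gives $\omega\ge(1-4x)h(y)$. The bound $\omega\ge-h(y)$ follows by symmetry. ∎

**Lemma A.2** (Excluding a Limit). *Let $x^*$ be radical and $V\ge0$. Suppose that $\mathcal DV\le0$ at all interior configurations near $x^*$, and that $V(x)\to\infty$ as $x\to x^*$. Then $\Pr[B^t\to x^*]=0$.*

*Proof.* Fix a time $s$. Start $V(B^t)$ at time $s$ and stop it when $B^t$ is first outside the neighborhood. This is a nonnegative supermartingale, so it is almost surely bounded. If $B^t\to x^*$, then for some $s$ it is never stopped and tends to infinity. ∎

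We record two more estimates. For $0<\gamma<1$ and $|v|\le q$ with $q>0$, the binomial series gives
$$(q+v)^\gamma+(q-v)^\gamma\le2q^\gamma-\gamma(1-\gamma)q^{\gamma-2}v^2,\tag{3}$$
since all its even terms after the first are nonpositive.

Next, if the peer graph is reciprocal, then $\mathcal Dm=0$, by (1) and the antisymmetry of $f_{ij}$. If in addition $\sum_{j\neq i}\mathcal I_{i,j}\le1$ for all $i$, then for every constant $\mu$,
$$\mathcal D(m-\mu)^2=\frac4{n^2}\Big(2a^2Q+\sum_{i\ne j}\mathcal I_{j,i}^2f_{ij}^2\Big)\le\frac{24\,Q}{n^2}.\tag{4}$$
Here we used $f_{ij}^2\le2(h_i^2+h_j^2)$.

### A.2 Proof of Theorem 4.1

Suppose first that the peer graph is strongly connected. In this proof constants may depend on the graph. Let $p$ be the stationary distribution of the irreducible Markov chain that jumps from $i$ to $j$ at rate $\mathcal I_{j,i}$. Then all $p_i>0$, and $\sum_{i\ne j}p_i\mathcal I_{j,i}(x_j-x_i)=0$ for every $x$. Put $Y=\sum_ip_ix_i$.

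*The configuration $\mathbf 0$ attracts.* We have $f(d)=d+O(d^2)$ and $x_i=O(Y)$. So the peer messages contribute $O(Y^2)$ to $\mathcal DY$. By concavity, they contribute at most $O(Y^{3/2})$ to $\mathcal D\sqrt Y$.

Some $i$ has $p_ix_i\ge Y/n$, and so $p_ih_i\ge Y/(2n)$ when $Y$ is small. By (3), the influencers contribute at most $-a^2\sqrt Y/(16n^2)$. Hence there are $c,\epsilon>0$ such that $\mathcal D\sqrt Y\le-c\sqrt Y$ whenever $Y\le\epsilon$.

Start from $Y<\epsilon/4$. By the maximal inequality for nonnegative supermartingales, $Y$ stays at most $\epsilon$ forever with probability at least $1/2$. On that event $\sum_t\sqrt{Y(B^t)}<\infty$ almost surely, so $B^t\to\mathbf 0$.

*This region can be reached.* Let $x\in[0,1]^n$ have $H(x)>0$. A message from a follower with belief in $(0,1)$ leaves the recipient's belief in $(0,1)$. By strong connectivity, finitely many messages make the configuration interior. Finitely many messages from the influencer at 0 then give $Y<\epsilon/4$. By continuity, the same sequence of messages works in a neighborhood of $x$.

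For $\zeta>0$ the set $\{H\ge\zeta\}$ is compact. So the probability of converging to $\mathbf 0$ is bounded below by a positive constant, uniformly over interior starting points in this set.

*Conclusion.* By Lévy's zero–one law, almost surely on the event that $H(B^t)\ge\zeta$ infinitely often, we have $B^t\to\mathbf0$. These two statements are incompatible, so that event is null. Therefore $H(B^t)\to0$ almost surely. A message moves a belief by at most $1/4$, so each belief converges to 0 or to 1.

If the peer graph is reciprocal, each of its components is strongly connected. Apply the above to each component, observed at the times when it receives a message. Since $\mathcal Dm=0$, the margin is a bounded martingale, and $\mathbb E\,m^\infty=m^0$. ∎

### A.3 Proof of Theorem 5.1

(1) Let $\Phi=\sum_ih_i^\gamma$. A message from an influencer multiplies $h_i$ by $q\pm v$, where $q=1-a^2h_i$ and $v=a(1-2x_i)$. Note that $v^2=a^2(1-4h_i)$. By (3), and since $\gamma\ge1/2$,
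$$(q+v)^\gamma+(q-v)^\gamma\le2-2\gamma a^2h_i-\gamma(1-\gamma)a^2(1-4h_i)\le2-\gamma(1-\gamma)a^2.$$

The function $h$ is 1-Lipschitz. So by Lemma A.1, a peer message of influence $w$ from $j$ to $i$ leaves $i$ with doubt at most $(1+w)h_i+wh_j$. It therefore increases $\Phi$ by at most $wh_i^\gamma+w^\gamma h_j^\gamma$. Summing, and using reciprocity, we get
$$\mathcal D\Phi\le-\eta\Phi\le-\eta Q.$$
Since $\eta>0$, the bound (4) applies. Hence $(m^t-m^0)^2+24\Phi(B^t)/(\eta n^2)$ is a supermartingale. Its initial value is at most $24/(\eta n)$, which proves (1).

For the claim in Section 7.1, note that $f$ is also 1-Lipschitz. Moving the influencers by $\xi$ changes the effect of each of their messages on $\Phi$ by at most $\xi^\gamma$. So $\mathcal D\Phi\le-\eta\Phi+2n\xi^\gamma$. Taking expectations and iterating gives the claim.

(2) Let $x^*$ be radical with two nonempty camps, and let $S$ be a camp with $|S|\le n/2$. By symmetry, assume that $x_i^*=0$ on $S$. Put $W=\sum_{i\in S}\ln x_i$, and let $x$ be near $x^*$. There are three contributions to $\mathcal DW$.

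- The two influencer messages to $i\in S$ contribute $\ln(1-a^2(1-x_i)^2)\ge\ln(1-a^2)$.
- For $i,j\in S$, a message from $j$ gives $x_i'=(1-w_{ij})x_i+w_{ij}x_j$, where $w_{ij}=\mathcal I_{i,j}(1-|x_i-x_j|)$ is symmetric. By concavity it contributes at least $w_{ij}(\ln x_j-\ln x_i)$. These lower bounds sum to zero.
- For $i\in S$ and $j\notin S$, we have $f_{ij}\ge(x_j-x_i)x_i$. The message contributes at least $\ln(1+\mathcal I_{j,i}(x_j-x_i))$, which tends to $\ln(1+\mathcal I_{j,i})$ as $x\to x^*$.

By the hypothesis, $\mathcal DW>0$ near $x^*$. Lemma A.2 with $V=-W$ excludes $x^*$. There are finitely many such $x^*$, so Theorem 4.1 gives $|m^\infty|=1$. ∎

### A.4 Potentials for the clique

From now on the peer graph is the $b$-clique with $b=b_n$. We put $L=\ln n$, so that $nb=\tau_nC/L$. Fix $\mu\in(-1,1)$ and write $\theta=\theta(\mu)$.

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. They are uniform in the configuration and in the parameters $\kappa$ and $\lambda$ below. Double sums include the terms $i=j$, for which $f_{ii}=0$.

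We have $h(y+v)+h(y-v)-2h(y)=-2v^2$, and $\sum_{i,j}|f_{ij}|\le2nH$ by Lemma A.1. Therefore
$$|\mathcal DH+2a^2Q|\le2nbH.\tag{5}$$

Let $z(y)=\ln\frac y{1-y}$. Then $z'=1/h$, and
$$\tfrac14e^{-|z(y)|}\le h(y)\le e^{-|z(y)|}.\tag{6}$$

Let $G$ solve $G'=-\theta(1+\mu G)$ on $[-1,1]$, with $G(-1)=1$. For $\mu\ne0$ this means $1+\mu G(u)=(1+\mu)e^{-\theta\mu(u+1)}$, and for $\mu=0$ it means $G(u)=-u$. In both cases $G$ is decreasing. By the definition of $\theta$, it satisfies $G(1)=-1$.

Fix $\ell>0$. For $\kappa\ge0$ define
$$g(y)=G\left(\operatorname{sgn}z(y)\cdot\min\Big\{1,\frac{(|z(y)|-\kappa)_+}{\ell L}\Big\}\right),\qquad \psi(y)=(1-y)\int_0^yg-y\int_y^1g,$$
and let $J=\{y:\kappa\le|z(y)|\le\kappa+\ell L\}$. The function $g$ is Lipschitz and non-increasing. It equals $1$ to the left of $J$ and $-1$ to the right of $J$. Almost everywhere,
$$g'=-\frac{\theta\,(1+\mu g)}{\ell L\,h}\,\mathbf 1_J.\tag{7}$$

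Since $\psi'=g-\int_0^1g$, the function $\psi$ is concave. It vanishes at 0 and 1, and
$$0\le\psi\le2h,\qquad|\psi'|\le2,\qquad\psi\le4e^{-\kappa}.\tag{8}$$
For the last bound, note that $\psi$ is unchanged if we subtract $G(0)$ from $g$. The difference $g-G(0)$ has absolute value at most 2 and vanishes outside a set of measure $2e^{-\kappa}$.

Write $g_i=g(x_i)$. The drift of $\sum_i\psi(x_i)$ is $\sum_iM(x_i)+P(x)$, where
$$M(y)=\psi(y+ah(y))+\psi(y-ah(y))-2\psi(y),\qquad P(x)=\sum_{i,j}\big[\psi(x_i+bf_{ij})-\psi(x_i)\big].$$

**Lemma A.3** (Effect of the Influencers). *Let $y\in(0,1)$ and $h=h(y)$. Then*
$$0\ge M(y)\ge-\frac{C\theta}{\ell L}(1+\mu g(y))\,h-O(h/L^2).$$
*If $[y-ah,y+ah]\subseteq J$, then also*
$$M(y)\le-\frac{C\theta}{\ell L}(1+\mu g(y))\,h+O(h/L^2+h^2/L).$$

*Proof.* We have $M(y)=\int_{-ah}^{ah}(ah-|v|)\,g'(y+v)\,dv$. In this range
$$(1-a)h\le h(y+v)\le2h.\tag{9}$$
So $|z(y+v)-z(y)|\le a/(1-a)$, and hence $g(y+v)=g(y)+O(1/L)$. By (7), it suffices to show that
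$$E:=\int_{-ah}^{ah}\frac{ah-|v|}{h(y+v)}\,dv\quad\text{satisfies}\quad Ch-O(h^2)\le E\le Ch.$$

Now $E$ is the second difference, with step $ah$, of $y\ln y+(1-y)\ln(1-y)$. Using $C(s)=\sum_{p\ge1}s^{2p}/(p(2p-1))$, we obtain
$$E=y\,C(a(1-y))+(1-y)\,C(ay)=h\sum_{p\ge1}\frac{a^{2p}}{p(2p-1)}\big[(1-y)^{2p-1}+y^{2p-1}\big].$$
The bracket is at most 1. By Bernoulli's inequality and $\min(y,1-y)\le2h$, it is at least $1-2(2p-1)h$. Since $a<1$, the claim follows. ∎

For the peers, $\sum_{i,j}f_{ij}=0$ removes the constant part of $\psi'$. Together with Lemma A.1 this gives
$$P=\sum_{i,j}\int_{x_i}^{x_i+bf_{ij}}g,\qquad b\sum_{i,j}g_if_{ij}=nb\,m\sum_ig_ih_i+b\sum_{i,j}g_i\,\omega(x_i,x_j).\tag{10}$$
Since $g$ is non-increasing and $|g_i\,\omega(x_i,x_j)|\le h_j$, we conclude that
$$P\le nb\sum_i(1+mg_i)h_i.\tag{11}$$

Each potential will work only for one range of the total doubt. Say that a scale $\lambda>0$ is *adapted* to $x$ if $L^{-5}H\le\lambda\le L^5H$. The next lemma combines all the scales.

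**Lemma A.4** (Combining Scales). *Suppose that, for each $\lambda\in\{2^j:j\in\mathbb Z\}$, a function $\Psi_\lambda$ satisfies $L^{-2}H\le\Psi_\lambda\le3H$. On interior configurations define*
$$V=\min_\lambda\big(\lambda^{1/2}+\lambda^{-1/2}\Psi_\lambda\big),\qquad U=\min_\lambda\big(\lambda^{-1/2}+\lambda^{1/2}/\Psi_\lambda\big).$$
*For large $n$ the following hold at every interior $x$.*

1. *$V\le5\sqrt H$, and $\mathcal DV\le\lambda^{-1/2}\,\mathcal D\Psi_\lambda$ for some adapted $\lambda\le25H$.*
2. *$U\ge2/\sqrt{3H}$, and $\mathcal DU\le\lambda^{1/2}\,\mathcal D(1/\Psi_\lambda)$ for some adapted $\lambda$.*

*Proof.* Both expressions tend to infinity as $\lambda\to0$ or $\lambda\to\infty$, so the minima are attained. Taking $\lambda\in[H,2H)$ gives $V\le5\sqrt H$ and $U\le3L^2/\sqrt H$.

Compare each summand with these bounds. A minimizer for $V$ must lie in $[H/(25L^4),\,25H]$, and a minimizer for $U$ in $[H/(9L^4),\,81L^4H]$. Both are adapted for large $n$.

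Let $\lambda$ be a minimizer at $x$. The expression indexed by $\lambda$ equals the minimum at $x$ and is at least the minimum elsewhere. This gives both drift inequalities. The lower bound on $U$ follows from the inequality of arithmetic and geometric means. ∎

### A.5 Proof of Lemma 5.3

Here $\tau<\theta$. Choose $\delta>0$ such that $\ell=1+2\delta$ satisfies $\theta/\ell>\tau$. Put
$$\sigma=(\theta/\ell-\tau)(1-|\mu|),\qquad r=\frac{\sigma}{2(\tau+1)}.$$
For each $\lambda$, define $\psi$ using $e^{-\kappa}=\min\{1,\lambda n^\delta\}$, and let
$$\Psi_\lambda=\sum_i\psi(x_i)+L^{-1/2}H.$$
By (8), Lemma A.4 applies. Suppose that $|m-\mu|\le r$ and that $\lambda$ is adapted to $x$.

*Almost all doubt is held inside $J$.* Let $y$ be within $ah_i$ of $x_i$. If $\kappa>0$, then (6) and (9) give
$$e^{-|z(y)|}\le8H\le8L^5\lambda\le\lambda n^\delta=e^{-\kappa}$$
for large $n$. So $|z(y)|\ge\kappa$, which also holds trivially if $\kappa=0$.

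If moreover $h_i\ge\lambda n^{-1-\delta}/(1-a)$, then
$$e^{-|z(y)|}\ge\lambda n^{-1-\delta}\ge e^{-\kappa-\ell L},$$
so $y\in J$. The second bound of Lemma A.3 therefore applies to such a follower. The remaining followers have $M(x_i)\le0$, and their total doubt is $O(\lambda n^{-\delta})=o(H)$.

*The drift.* Adding (11), we get
$$\mathcal D\sum_i\psi(x_i)\le\frac CL\sum_i\Big[\tau_n(1+mg_i)-\frac\theta\ell(1+\mu g_i)\Big]h_i+o(H/L)+O(Q/L).$$
The bracket is at most $-\sigma+\tau r+o(1)\le-\sigma/2+o(1)$. By (5),
$$L^{-1/2}\,\mathcal DH\le-2a^2L^{-1/2}Q+o(H/L).$$
Hence, for large $n$,
$$\mathcal D\Psi_\lambda\le-a^2L^{-1/2}Q.$$

*Conclusion.* By Lemma A.4(1) and $H\le n$, we have $0\le V\le5\sqrt n$. We also have
$$\mathcal DV\le-\frac{a^2Q}{5\sqrt{nL}}\qquad\text{whenever }|m-\mu|\le r.$$
For large $n$ we have $nb\le1$, so (4) applies. Thus
$$(m-\mu)^2+\frac{120\sqrt{nL}}{a^2n^2}\,V$$
is a nonnegative supermartingale up to the first time that $|m^t-\mu|>\epsilon$. Its initial value is at most $(m^0-\mu)^2+600\sqrt L/(a^2n)$. The maximal inequality gives the lemma. ∎

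### A.6 Proof of Lemma 5.4

Here $\tau>\theta$. Choose a finite $\tau'\in(\theta,\tau)$, and $\delta\in(0,1/2)$ such that $\ell=1-2\delta$ satisfies $\theta/\ell<\tau'$. Put
$$\sigma=\Big(1-\frac\theta{\ell\tau'}\Big)(1-|\mu|),\qquad r=\sigma/2.$$
Note that $|\mu|+r<1$.

Consider first those $n$ with $nb>L$. Then $(n/2)\ln(1+b)\ge nb/4>L/4$. For large $n$, Theorem 5.1(2) gives $|m^\infty|=1$, and we are done. So we may assume that
$$\tau'C/L\le nb\le L.$$

For each $\lambda$, define $\psi$ using $e^{-\kappa}=\min\{1,\lambda n^{-\delta}\}$, and let
$$\Psi_\lambda=\sum_i\psi(x_i)+L^{-2}H.$$
Again Lemma A.4 applies. Suppose that $H\le1/n$, that $|m-\mu|\le r$, and that $\lambda$ is adapted to $x$. For large $n$ we then have $e^{-\kappa}=\lambda n^{-\delta}$ and $e^{-\kappa-\ell L}=\lambda n^{-1+\delta}$.

*The bound (11) is asymptotically attained.* By (6) and (7), $|g'|=O(n^{1-\delta}/\lambda)$. A peer message moves a belief by at most $bH\le L^6\lambda/n$. So $g$ changes by $o(1)$ along any such move, and (10) gives
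$$P=b\sum_{i,j}g_if_{ij}+o(nbH).$$

At most $4Hn^{1-\delta}/\lambda=o(n)$ followers have $h_i\ge\lambda n^{-1+\delta}/4$. For them we use $g_i\,\omega(x_i,x_j)\ge-h_j$.

Every other follower has $|z(x_i)|>\kappa+\ell L$, by (6). Thus $g_i=1$ if $x_i<1/2$, and $g_i=-1$ if $x_i>1/2$. Also $\min(x_i,1-x_i)\le2h_i\le2/n$. So Lemma A.1 gives $g_i\,\omega(x_i,x_j)\ge(1-8/n)h_j$ for these followers. By (10),
$$P\ge nb\sum_i(1+mg_i)h_i-o(nbH).$$

*The drift of $\Psi_\lambda$.* Use the lower bound of Lemma A.3, with $C/L\le nb/\tau'$. By (5), $L^{-2}\,\mathcal DH=o(nbH)$. Hence, for large $n$,
$$\mathcal D\Psi_\lambda\ge nb\sum_i\Big[1+mg_i-\frac\theta{\ell\tau'}(1+\mu g_i)\Big]h_i-o(nbH)\ge\frac\sigma4\,nbH.\tag{12}$$
The last step holds because the bracket is at least $\sigma-r=\sigma/2$.

*The drift of $1/\Psi_\lambda$.* Let $\Delta$ denote the change of $\Psi_\lambda$ caused by a message. Then
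$$\mathcal D(1/\Psi_\lambda)=-\Psi_\lambda^{-2}\Big(\mathcal D\Psi_\lambda-\sum_{\text{edges}}\frac{\Delta^2}{\Psi_\lambda+\Delta}\Big).\tag{13}$$
For large $n$ we have $b\le a$, so one message changes $H$ by at most $aH$. Therefore $\Psi_\lambda+\Delta\ge(1-a)L^{-2}H$.

By (8), a peer message has $|\Delta|\le3b(h_i+h_j)$. These messages contribute at most $36nb^2H^2$ to $\sum\Delta^2$.

Again by (8), an influencer message has $|\Delta|\le\min\{2h_i,4\lambda n^{-\delta}\}+L^{-2}h_i$. These messages contribute $O(\lambda n^{-\delta}H+L^{-4}H^2)$. Altogether,
$$\sum_{\text{edges}}\frac{\Delta^2}{\Psi_\lambda+\Delta}=O\big(nb^2L^2+L^7n^{-\delta}+L^{-2}\big)\,H=o(nbH).$$
By (12) and (13), $\mathcal D(1/\Psi_\lambda)\le0$ for large $n$.

*Conclusion.* By Lemma A.4(2), $\mathcal DU\le0$ whenever $H\le1/n$ and $|m-\mu|\le r$. Moreover, $U\to\infty$ as $H\to0$. So Lemma A.2 excludes each of the finitely many radical configurations whose margin lies in $(\mu-r,\mu+r)$. ∎

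### A.7 Proof of Theorem 5.2

Let $\bar m=\max\{|\mu_0|,m_\tau\}$. We first show that
$$(|m^\infty|-\bar m)_+\to0\quad\text{in probability}.\tag{14}$$
This is trivial if $\bar m=1$. Otherwise take $\epsilon>0$ with $\mu:=\bar m+\epsilon<1$. Then $\theta(\pm\mu)>\tau$, and $|m^0|<\mu$ for large $n$.

A message changes the margin by at most $1/n$. So if $|m^t|$ ever reaches $[\mu,1]$, then at the first such time $m^t$ is within $1/n$ of $\mu$ or of $-\mu$. By the strong Markov property and Lemma 5.3, the probability that it later moves more than $\epsilon$ away from that value tends to zero. Thus $\Pr[\,|m^\infty|>\bar m+2\epsilon\,]\to0$, which proves (14).

(1) Suppose that $|\mu_0|\ge m_\tau$. By symmetry assume $\mu_0\ge0$, so that $\bar m=\mu_0$. By (14) and boundedness, $\mathbb E\,(m^\infty-\mu_0)_+\to0$. Also $\mathbb E\,m^\infty=m^0\to\mu_0$. Hence $\mathbb E\,|m^\infty-\mu_0|\to0$.

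(2) Suppose that $|\mu_0|<m_\tau$, and let $0<\epsilon<m_\tau$. Every point $\mu$ of the compact interval $[-m_\tau+\epsilon,\,m_\tau-\epsilon]$ has $\theta(\mu)<\tau$. Cover this interval by finitely many of the neighborhoods given by Lemma 5.4. For large $n$ we get $|m^\infty|>m_\tau-\epsilon$ almost surely.

Together with (14), this shows that $|m^\infty|\to m_\tau$ in probability. The probabilities of the two signs follow from $\mathbb E\,m^\infty\to\mu_0$.

In both cases $|m^\infty|\to\bar m$ in probability. Since $R$ is even and continuous, (2) gives $\rho^\infty\to R(\bar m)$ in probability. ∎
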